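# How Well Sensitive Privacy Protects Groups of Normal Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensitive privacy relaxes differential privacy so that anomalies can be identified while each normal record keeps the usual guarantee. But differential privacy also protects groups: $g$ records lose at most $g\varepsilon$. Do normal records keep this guarantee too? If a database has no anomalies at all, has the relaxation given anything away? We answer these questions for $(\beta,r)$-anomalies, for every symmetric distance and every sensitivity parameter $1\le k<\beta$.

We prove four results. First, a group of $g$ normal records loses at most $5g\varepsilon$, provided each of its clusters touches a record that stays normal without the group. The factor five is optimal: for $g\le\beta$, the worst loss over all metric spaces is exactly $\varepsilon\max(g,\,5g-4k-6)$. Second, we determine the privacy loss between any two anomaly-free databases, up to $4\varepsilon$ per differing record. Third, every binary $(\varepsilon,k)$-sensitively private mechanism coincides, on all anomaly-free databases, with a (not necessarily efficient) $(5\varepsilon,\delta)$-differentially private mechanism, where $\delta=e^{-5\varepsilon\lfloor\beta/2\rfloor}$. With any constant below five, $\delta$ cannot in general tend to zero as $\beta$ grows. For arbitrary outputs we obtain $13\varepsilon$ and $\delta=e^{-\varepsilon\lfloor(\beta-1)/24\rfloor}$. Fourth, the third result has no analogue for approximate sensitive privacy. For $k=1$ and suitable finite metric spaces, matching a Gaussian mechanism requires either an additive term $\Omega(1/\beta)$ or a loss in $\varepsilon$ that is polynomial in $\beta$.

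**KEYWORDS:** sensitive privacy; group privacy; differential privacy; outliers; Lipschitz extension

## 1 INTRODUCTION

Asif, Papakonstantinou and Vaidya [2] introduced sensitive privacy (SP) because differential privacy (DP) cannot accurately report whether a record is present as an anomaly. SP imposes the DP constraint only on *sensitive* records, those that are normal or would be after $k$ changes to the database. The intention is that anomalies give up protection and nobody else does. Accordingly, [2, Section 3] suggests informally that the two notions agree on databases whose records are all sensitive.

That is true of two databases that differ in one record. We ask what happens when they differ in more. The question matters whenever a person contributes several records or a household contributes several people. It also decides whether SP can do anything on ordinary data that DP cannot.

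### 1.1 Why is group privacy in doubt?

Under DP we protect a group by deleting its members one at a time. Under SP the members may owe their normality to one another. After $k+1$ deletions the remaining members may no longer be sensitive, and the argument stops.

We can support a member with temporary records while we delete it. But each temporary record must be sensitive when it is added and when it is removed, and each of these steps costs $\varepsilon$. Supporting the members separately gives a bound per member that grows with $\beta$, and $\beta$ exceeds 1000 in the largest experiment of [2].

### 1.2 What do we prove?

We show that the cost per member is at most $5\varepsilon$, whatever $\beta$, $k$ and the dimension are, as long as the group is attached to the rest of the normal data (Theorem 3.2). For groups of up to $\beta$ records we find the exact worst case. The successive members cost

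$$\underbrace{\varepsilon,\ \dots,\ \varepsilon}_{k+1},\ 3\varepsilon,\ 5\varepsilon,\ 5\varepsilon,\ 5\varepsilon,\ \dots$$

(Theorem 3.3). Between anomaly-free databases there is just one further source of loss, namely a whole cluster that one of them lacks, and we quantify it (Theorem 3.4).

These bounds let us reverse the direction of the compiler in [2], which turns DP mechanisms into SP ones. On anomaly-free data, every SP mechanism has exactly the output distribution of a DP mechanism with $\delta$ exponentially small in $\varepsilon\beta$, even when $k=1$ (Section 4). For binary outputs, the setting of the mechanisms in [2], the threshold for this is exactly $5\varepsilon$. No constant factor suffices if SP is relaxed to admit Gaussian noise (Section 5).

### 1.3 Where does the five come from?

Imagine inserting the group instead of deleting it. We pile temporary copies on one record until all its neighbors can be inserted, and then we move to the neighbor that needed the most help. A normal record needs much help only if many of its own neighbors are still missing. So an expensive pile comes with many insertions, in this round or the next. Two temporary records per member therefore suffice. Each is added once and removed once, which gives $1+2\cdot2=5$.

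## 2 PRELIMINARIES AND NOTATION

**Databases.** A database is a finite multiset of values from a set $\mathcal X$, written as a histogram $x\in\mathcal D$. We write $e_i$ for one record of value $i$, $\operatorname{supp}x$ for the set of values present, $\vee$ and $\wedge$ for coordinatewise maximum and minimum, $\|\cdot\|$ for the $\ell_1$ norm, and $b_+=\max(b,0)$.

**Anomalies.** The distance $d$ on $\mathcal X$ is symmetric and has $d(i,i)=0$. We do not need the triangle inequality. Two values are *near* if their distance is at most $r$. The *clusters* of a set or database are its connected components under this relation. Let $B_x(i)$ be the number of records of $x$ near $i$. A record $i$ of $x$ is *normal* if $B_x(i)\ge\beta+1$, and is a $(\beta,r)$-anomaly otherwise. The set of anomaly-free databases is $\mathcal H$.

**Sensitive privacy.** Fix integers $1\le k<\beta$ and put $t=\beta-k$. By [2, Lemma A.2], $i$ is $k$-sensitive with respect to $x$ exactly when $B_x(i)\ge t+1$. Hence the sensitive neighborhood graph $G_S$ joins $x$ to $x+e_i$ exactly when

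$$B_x(i)\ge t .$$

We then say that $i$ is *open* in $x$. An open value stays open when records are added. A mechanism $M$ is $(\varepsilon,k)$-SP if

$$P(M(x)\in R)\le e^{\varepsilon}P(M(y)\in R)\tag{1}$$

for all events $R$ and all $x,y$ adjacent in $G_S$.

Let $d_S$ be the path metric of $G_S$. The largest log-ratio of probabilities that SP permits between $x$ and $y$ is exactly $\varepsilon\,d_S(x,y)$. It is attained by the binary mechanism $U_y$ with

$$P(U_y(z)=1)=\tfrac12e^{-\varepsilon d_S(z,y)}.$$

This mechanism is SP because, along an edge, the ratio is at most $e^\varepsilon$ for the output 1 and at most $2-e^{-\varepsilon}\le e^\varepsilon$ for the output 0.

**Differential privacy.** A mechanism is $(\alpha,\delta)$-DP if $P(M(x)\in R)\le e^\alpha P(M(y)\in R)+\delta$ whenever $\|x-y\|=1$. By induction, if $\|x-y\|=g$ then

$$P(M(x)\in R)\le e^{\alpha g}P(M(y)\in R)+g\,e^{\alpha(g-1)}\delta.\tag{2}$$

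## 3 GROUP PRIVACY

We first say what it means for a group to be attached to the remaining data.

**Definition 3.1 (anchored normal group).** Let $x,w\in\mathcal D$, and call the records of $w$ *members*. We say $w$ is a *normal group* over $x$ if every member is normal in $x+w$. An *anchor* is a value that is present and open in $x$, for example a normal record of $x$. The group is *anchored* if each cluster of $w$ has a member near an anchor.

Both $x$ and $x+w$ may contain anomalies outside the group.

**Theorem 3.2 (group privacy).** *If $w$ is an anchored normal group of $g\ge1$ records over $x$, then*

$$d_S(x,x+w)\le\Gamma(g):=\max(g,\ 5g-4k-6)\qquad\text{and}\qquad d_S(x,x+w)\le\Big(5-\frac{4(k+1)}{\beta}\Big)g .$$

The proof exhibits a path. A *pivot* is an anchor, or the value of a member already placed, that is near some unplaced member.

**Construction 1.** Start with $z=x$ and any pivot $i$. Repeat the following round until all members are placed.

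1. Let $A$ consist of all unplaced members near $i$. Choose $v\in A$ minimizing $B_z(v)$.
2. Add $(t-B_z(v))_+$ temporary copies of $i$ to $z$.
3. Add the members of $A$ to $z$.
4. If $v$ is near an unplaced member, make $v$ the next pivot. Otherwise take any pivot.

The temporary copies are removed at the end. Appendix A.1 charges the copies of each round to the members placed in that round and the next. The resulting bound is tight.

**Theorem 3.3 (five is optimal).**

*(a) For every $g\le\beta$ there are a finite metric space and an anchored normal group $w$ of $g$ records over some $x$, with $x,x+w\in\mathcal H$ and $d_S(x,x+w)=\Gamma(g)$.*

*(b) On the real line, with $r>0$ and $g=\beta+1$, there is such a pair with $d_S(x,x+w)\ge5g-4k-8$.*

In both examples one pile is needed to insert the first member, and a second pile is needed to insert the others. See Appendix A.2.

### 3.1 All pairs of anomaly-free databases

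For $x,y\in\mathcal H$, define the *bridging number* $\sigma(x,y)$ as the least size of a set $Z\subseteq\mathcal X$ such that every cluster of $\operatorname{supp}x\cup\operatorname{supp}y\cup Z$ meets both supports. It is infinite if there is no such finite set. It does not depend on $k$.

**Theorem 3.4 (the sensitive metric on $\mathcal H$).** *Let $x,y\in\mathcal H$, $g=\|x-y\|$ and $\sigma=\sigma(x,y)$. Then*

$$2t\sigma-3g\ \le\ d_S(x,y)\ \le\ 2t\sigma+5g .$$

*If $g\le\beta$, then $\sigma=0$, and so $d_S(x,y)\le5g$.*

The proof is in Appendix A.3. The lower bound shows that anchoring cannot be dropped from Theorem 3.2. On the line, let $x$ be a pile of $\beta+1$ records, and let $y$ add a second such pile at distance $L>r$. Every record is normal, but $\sigma=\lceil L/r\rceil-1$ is unbounded.

Theorem 3.4 also shows that, on anomaly-free data, raising $k$ as far as $\beta/2$ buys only a constant factor.

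**Corollary 3.5.** *Every $(\varepsilon,1)$-SP mechanism has the same output distributions on $\mathcal H$ as some $(26\varepsilon,\lfloor\beta/2\rfloor)$-SP mechanism.*

*Proof.* Let $d_S,t$ and $d'_S,t'$ correspond to the two values of $k$, so that $t\le2t'$. On $\mathcal H$ we have $g\le d_S'$ and $2t'\sigma\le d'_S+3g\le4d'_S$. Hence $d_S\le2t\sigma+5g\le13d'_S$. By [5, Proposition 2.1], a mechanism on a subset of a metric space with privacy loss at most $\alpha$ per unit distance extends to the whole space with loss at most $2\alpha$. Apply this in each connected component for $d'_S$, and use a constant output on the components that miss $\mathcal H$. □

## 4 COMPILER CONSTRUCTIONS: FROM SP BACK TO DP

We say that $M'$ *simulates* $M$ if $M'(x)$ and $M(x)$ have the same distribution for every $x\in\mathcal H$. We want simulators that are DP on all of $\mathcal D$. As in [2], the input mechanism is given by its output distributions. We make no claim about running time.

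### 4.1 Binary mechanisms

For $p\in[0,1]$, let

$$T_{\alpha,\delta}(p)=\min\{1,\ e^\alpha p+\delta,\ 1-e^{-\alpha}(1-p-\delta)\}.$$

If an $(\alpha,\delta)$-DP mechanism outputs 1 with probability $p$, this is the largest probability of 1 allowed at a neighboring database. Extending a binary mechanism by iterating this bound is the method of [7, 17]. Theorem 3.4 supplies the consistency that the method needs.

**Construction 2.** Let $\delta=e^{-5\varepsilon\lfloor\beta/2\rfloor}$ and $T=T_{5\varepsilon,\delta}$. On input $x$, output 1 with probability

$$p'(x)=\inf_{y\in\mathcal H}T^{\|x-y\|}\big(P(M(y)=1)\big),$$

and output 0 otherwise. The exponent denotes iteration.

**Theorem 4.1.** *For every $(\varepsilon,k)$-SP mechanism $M:\mathcal D\to\{0,1\}$, Construction 2 is a $(5\varepsilon,\ e^{-5\varepsilon\lfloor\beta/2\rfloor})$-DP simulator.*

The constant five cannot be lowered, and $\delta$ is optimal up to a factor $\beta+2$.

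**Theorem 4.2 (optimality).**

*(a) Fix $\varepsilon>0$, $k\ge1$ and $0<c<5$. There is $\delta_0>0$ such that, for every large enough $\beta$, some binary $(\varepsilon,k)$-SP mechanism on a finite metric space has no $(c\varepsilon,\delta)$-DP simulator with $\delta<\delta_0$.*

*(b) On every nonempty $\mathcal X$ there is a binary mechanism, $(\varepsilon,k)$-SP for all $\varepsilon$, whose $(\alpha,\delta)$-DP simulators all have $\delta\ge e^{-\alpha\lfloor\beta/2\rfloor}/(\beta+2)$.*

Both theorems are proved in Appendix A.4.

### 4.2 Arbitrary outputs

Here we combine the infimum formula of [5] with a propose-test-release step [8]. The formula cannot be used globally, because distant members of $\mathcal H$ may be perfectly distinguishable. We therefore restrict it to a ball and steepen its slope from $5\varepsilon$ to $6\varepsilon$, so that the boundary of the ball has no effect.

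Let $m=\lfloor(\beta-1)/12\rfloor$ and $h(x)=\min_{y\in\mathcal H}\|x-y\|$, and let $M_y$ be the law of $M(y)$. When $h(x)\le m$, put

$$\nu_x=\bigwedge\big\{e^{6\varepsilon\|x-y\|}M_y:\ y\in\mathcal H,\ \|x-y\|\le11m\big\}.$$

Here $\bigwedge$ denotes the largest measure below all the listed measures. For discrete outputs it is the pointwise infimum.

**Construction 3.** On input $x$:

1. Draw $N\in\{0,\dots,m\}$ with $P(N=j)\propto e^{-\varepsilon|j-m/2|}$.
2. If $N<h(x)$, return $\bot$.
3. Otherwise return a sample from $\nu_x$, normalized to have mass one.

**Theorem 4.3.** *For every $(\varepsilon,k)$-SP mechanism, with any output space, Construction 3 is a $(13\varepsilon,\ e^{-\varepsilon\lfloor(\beta-1)/24\rfloor})$-DP simulator.*

The proof is in Appendix A.5. Consequently, every accuracy lower bound for DP with these parameters also holds for SP, provided it assumes accuracy only on anomaly-free databases.

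**Remark.** The graph $G_S$ depends on $\beta$ and $k$ only through $t$, and the proofs of Theorems 3.2, 3.4, 4.1 and 4.3 remain valid for $k=0$. Reading them with $(t,0)$ in place of $(\beta,k)$ covers groups and databases whose records are merely sensitive.

## 5 GAUSSIAN NOISE CANNOT BE SIMULATED AT CONSTANT COST

Call a mechanism *$\delta$-approximately* $(\varepsilon,k)$-SP if (1) holds with an additive $\delta$. Theorems 3.2 and 3.4 concern paths, so they give group privacy for this notion as well. One might expect simulation to carry over too, but it does not.

**Theorem 5.1.** *Let $a\ge2$ be an integer, $\beta=a^6+1$ and $k=1$. There are a finite metric space and a Gaussian mechanism $M$ with the following properties.*

*(a) $M$ is $\delta$-approximately $(\varepsilon,1)$-SP whenever $0<\delta<1$ and $\varepsilon:=2a^{-4}\sqrt{\ln(1.25/\delta)}<1$.*

*(b) Every $(\varepsilon',\delta')$-DP simulator of $M$ has $\varepsilon'>a^{-3}/200$ or $\delta'>a^{-6}/200$.*

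Thus a simulator with $\delta'\le1/(200\beta)$ must have

$$\varepsilon'/\varepsilon=\Omega\Big(\beta^{1/6}\big/\sqrt{\ln(1.25/\delta)}\Big).$$

For a pure SP mechanism with the same $\varepsilon$, Theorem 4.3 gives $\varepsilon'/\varepsilon=13$ and $\delta'=e^{-\Omega(\beta^{1/3})}$.

In the example, $a^6$ records encode a string, and they are normal only because of $a^3+1$ supporting records specific to that string. DP lets us remove the support and then change the bits one at a time, which limits what can be learned about the string. SP does not allow this shortcut. The main work is to keep the sensitivity bounded on all of $G_S$, where piles of duplicates can imitate the support. See Appendix A.6.

## 6 RELATED WORK

The closest work is [2]. It proves composition and post-processing for SP, and notes that the loss between two databases is at most $\varepsilon d_S$. It then bounds distances in $G_S$ from below, which is what accuracy needs. Protecting a group needs upper bounds. The follow-up [3] relates SP to other privacy notions and gives lookahead mechanisms for a class of anomaly models. To our knowledge, no earlier work bounds the loss of a normal group independently of $\beta$, or converts arbitrary SP mechanisms into DP ones on anomaly-free data.

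SP is an instance of Blowfish privacy [11]. Edwards et al. [10] bound Blowfish leakage by the diameters of the components of the database graph. We compute distances in one such graph.

Extending a private mechanism from a set of typical inputs was studied for graph data in [4, 13] and in general in [5]. Binary mechanisms are treated in [7, 17]. These results assume a Lipschitz or compatibility condition on the typical set. For $\mathcal H$, the Lipschitz condition fails globally, and proving it locally with the right constant is our contribution. FriendlyCore [18] and the stable estimators of Brown, Hopkins and Smith [6] obtain DP by removing outliers stably, for particular notions of outlier. They are efficient, but they use slack between the records that must be kept and those that may be dropped. Our simulators need no slack and reproduce the output law exactly.

Construction 1 can be read as accumulative broadcast [15] with 0/1 gains. A simpler strategy would place a full pile on each vertex of a connected dominating set. Linial conjectured that about $3g/(\beta+1)$ such vertices suffice in a connected $g$-vertex graph of minimum degree $\beta$ (see [14]). Alon's examples [1] show that order $g\log\beta/\beta$ can be necessary. Our count of three additions per member shows that the logarithm disappears when piles can have any height and their effects add up.

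The two-layer cube behind Theorem 5.1 is modeled on the Lipschitz non-extension examples of Johnson, Lindenstrauss and Schechtman [12] and Naor and Rabani [16].

## 7 KEY TAKEAWAYS AND CONCLUSION

Normal records do pay for sensitive privacy, and the price shows only in groups. For anchored groups it is a factor of at most five, and five cannot be improved. Between anomaly-free databases, the only other loss comes from clusters present in just one of them. Such a cluster has more than $\beta$ records, so an exponentially small $\delta$ absorbs that loss. Pure SP is therefore no more powerful than approximate DP on anomaly-free data, up to a constant factor in $\varepsilon$, whereas approximate SP can be.

We have not determined the best constant for arbitrary outputs, which lies between 5 and 13, or the best exponent in Theorem 5.1. We also do not know when the simulators can be made efficient.

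## A APPENDIX

### A.1 Proof of Theorem 3.2

*The construction gives a path.* Suppose some cluster of $w$ has an unplaced member. If none of its members is placed, its anchor is a pivot. Otherwise, by connectivity, one of its placed members is a pivot. So a pivot always exists, and every round places at least one member.

Every pivot is present and open in $z$, because a placed member was open when it was added. So step 2 follows edges of $G_S$. Each copy raises $B_z(u)$ by one for every $u\in A$. By the choice of $v$, all of $A$ is then open, so step 3 follows edges too. Finally, every pivot is open in $x+w$, being an anchor or the value of a normal member. So the temporary copies can be removed along edges. If there are $E$ of them, then

$$d_S(x,x+w)\le g+2E.$$

*Counting the copies.* Let round $l$ add $P_l$ copies and place $n_l\ge1$ members, and set $n_l=0$ after the last round. Consider $z$ and $v$ in step 1 of round $l$. An unplaced member near $v$ is either placed in this round or, by step 4, in the next. Therefore

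$$\beta+1\le B_{x+w}(v)\le B_z(v)+n_l+n_{l+1}.$$

Also $B_z(v)\ge1$, since the pivot is present and near $v$. Hence

$$P_l\le\min\{t-1,\ (n_l+n_{l+1}-k-1)_+\}.\tag{3}$$

Let $q$ be the number of rounds with $P_l>0$. Since $\sum_l(n_l+n_{l+1})=2g-n_1$, we obtain

$$E\le q(t-1)\qquad\text{and}\qquad E\le2g-1-q(k+1).\tag{4}$$

Multiply these inequalities by $k+1$ and $t-1$ respectively, and add them. This gives $\beta E\le2g(t-1)$, which is the second bound of the theorem.

For the first bound, if $q=0$ then $E=0$. If $q=1$, then (3) gives $1\le E\le g-k-1$, so $g\ge k+2$ and $E\le2g-2k-3$. If $q\ge2$, then (4) gives $E\le2g-2k-3$. In every case $g+2E\le\Gamma(g)$. □

### A.2 Proof of Theorem 3.3

(a) Take a clique $v_1,\dots,v_g$ and attach a path $v_l,v_l',v_l''$ to each of its vertices. Use the graph metric with $r=1$. Let $x$ have $\beta+1-g\ge1$ records at each $v'_l$ and $\beta+1$ records at each $v''_l$. Let $w=\sum_le_{v_l}$. Then $x,x+w\in\mathcal H$, and $w$ is anchored.

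Theorem 3.2 gives the upper bound. Since $d_S\ge g$, we may assume $g\ge k+2$. Put $\rho=g-k-1$, so that each $v_l'$ holds $t-\rho$ records in both databases.

Consider any path from $x$ to $x+w$. Say $v_1$ is the first clique vertex to receive a record. At that moment $v_1'$ holds at least $t$ records. So the path takes at least $2\rho$ steps at $v_1'$.

Say $v_2$ is the first other clique vertex to receive a record, and let $v_1$ hold $b$ records at that moment. Then $v_2'$ holds at least $t-b$. So the path takes at least $2b-1$ steps at $v_1$ and at least $2(\rho-b)$ steps at $v_2'$.

It also takes at least one step at each of $v_2,\dots,v_g$. The total is at least $4\rho+g-2=5g-4k-6$.

(b) Let $x=\beta e_0+e_r$ and $w=e_{2r}+\beta e_{3r}$. Then $x,x+w\in\mathcal H$, and $w$ is anchored.

Just before a path first adds a value greater than $r$, the interval $(0,r]$ holds at least $t$ records. It holds one record at both ends of the path, so it accounts for at least $2(t-1)$ steps. Just before the path first adds a value greater than $2r$, the interval $(r,2r]$ holds at least $t$ records, which accounts for at least $2t-1$ steps. At least $\beta$ steps occur beyond $2r$. The total is at least $\beta+4t-3=5g-4k-8$. □

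### A.3 Proof of Theorem 3.4

Call a cluster of $x\vee y$ *one-sided* if it misses $\operatorname{supp}x$ or $\operatorname{supp}y$. Such a cluster contains a normal record of one database together with all its neighbors there. So it contributes at least $\beta+1$ to $g$. Hence there are at most $g/(\beta+1)$ one-sided clusters, and $\sigma=0$ when $g\le\beta$.

*Upper bound.* Assume $\sigma<\infty$ and let $Z$ attain it. By minimality, $Z$ is disjoint from both supports. Starting from $x$, we build a database containing $x\vee y$, using additions only.

First take the records of $(x\vee y)-x$ that lie in clusters of $x\vee y$ meeting $\operatorname{supp}x$. They form a normal group over $x$. The group is anchored: follow a chain of near values from a member until it first reaches $\operatorname{supp}x$, where every value is an anchor. Construction 1 places this group with at most two temporary copies per member. We keep the copies.

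Now suppose some cluster of $x\vee y$ is still unbuilt. By the definition of $Z$, some cluster $L$ of $Z$ is near both a built cluster and an unbuilt cluster $K$. If $L$ has not yet been filled, add $t$ temporary copies of a built record near $L$. Then fill $L$ by adding $t$ records at each of its values, in breadth-first order. Each value is open when its turn comes.

Next run Construction 1 on $K$, with a first pivot in $L$. This pivot holds $t$ records, so $P_1=0$. In the first round, all the records of $y$ near $v$ are unplaced, so $n_1+n_2\ge\beta+1>t$. By (3), the number of temporary copies spent on $K$, including those used to enter $L$, is at most

$$t+\sum_{l\ge2}(n_l+n_{l+1})\le\sum_{l\ge1}(n_l+n_{l+1})\le2\|K\|.$$

We end at a database $z^1\ge x\vee y$. Its excess over $x\vee y$ consists of at most $t$ filling records at each value of $Z$ and at most $2\|(x\vee y)-x\|$ temporary copies. Build $z^2$ from $y$ in the same way, and let $z=z^1\vee z^2$. Then

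$$\|z-(x\vee y)\|\le t\sigma+2g.$$

Take the maximum of $z^1$ with each database on the path from $y$ to $z^2$. Since $z^1\ge y$ and open values stay open, this continues the first path from $z^1$ to $z$ by additions. Symmetrically, $z$ is reachable from $y$ by additions. Thus

$$d_S(x,y)\le\|z-x\|+\|z-y\|=g+2\|z-(x\vee y)\|\le2t\sigma+5g.$$

*Lower bound.* Assume $d_S(x,y)<\infty$. Fix a shortest path, and now let $z$ be the coordinatewise maximum along it. A *slot* is a pair $(i,l)$ with $1\le l\le z_i$. Its value is $i$, and it is *occupied* when the current database has at least $l$ records of value $i$. Call it *moving* if $l>\min(x_i,y_i)$. If there are $N$ moving slots, then

$$d_S(x,y)\ge\sum_i(2z_i-x_i-y_i)=2N-g.\tag{5}$$

Let $v$ be a slot that is not near $\operatorname{supp}x$. Let $W(v)$ be the set of slots near $v$ that are first occupied before $v$ is. Then $|W(v)|\ge t$, and all these slots are moving, since their values are absent from $x$. Call the earliest of them the *parent* of $v$.

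Along a chain of parents $v_0,v_1,\dots$, the first-occupation times $\tau(v_j)$ strictly decrease. So the chain reaches a slot near $\operatorname{supp}x$. The slots of $W(v_j)$ are first occupied during $[\tau(v_{j+1}),\tau(v_j))$. Hence the sets $W(v_j)$ along one chain are disjoint.

Begin with $Z=\emptyset$ and process the one-sided clusters in turn. For a cluster that misses $\operatorname{supp}x$, start a chain at one of its slots $v_0$. Stop at the first $j$ such that either $v_j$ is near $\operatorname{supp}x$, or $W(v_j)$ contains a slot $u$ claimed by an earlier chain. Claim the sets $W(v_0),\dots,W(v_{j-1})$. Add to $Z$ the values of $v_1,\dots,v_j$, and in the second case also the value of $u$. For a cluster that misses $\operatorname{supp}y$, do the same on the reversed path, with $x$ and $y$ exchanged.

In the first case, the chain joins its cluster to the support that it missed. In the second, it joins an earlier chain through $u$. By induction, every chain lies in a cluster that meets both supports. So the final $Z$ is admissible in the definition of $\sigma$.

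Suppose $J$ sets were claimed in all. They are disjoint sets of moving slots, so $tJ\le N$. Each chain adds at most one more value than it claims sets, so $\sigma\le J+g/(\beta+1)$. With (5), we conclude that

$$2t\sigma\le2N+2g\le d_S(x,y)+3g.\qquad\square$$

### A.4 Proofs of Theorems 4.1 and 4.2

For an integer $n\ge0$, let $N\in\{0,\dots,n\}$ have $P(N=j)\propto e^{-\alpha|j-n/2|}$. Consecutive probabilities are within a factor $e^\alpha$. Comparing an endpoint with the mode gives

$$P(N=0)=P(N=n)\le e^{-\alpha\lfloor n/2\rfloor}.\tag{6}$$

*Proof of Theorem 4.1.* A binary mechanism that outputs 1 with probability $p(\cdot)$ is $(\alpha,\delta)$-DP exactly when $p(x)\le T_{\alpha,\delta}(p(x'))$ for all ordered pairs of neighbors. The map $T_{\alpha,\delta}$ is continuous and nondecreasing, and $T_{\alpha,\delta}(p)\ge p$.

For neighbors $x,x'$ and any $y$, we have $\|x-y\|\le\|x'-y\|+1$. Taking infima gives $p'(x)\le T(p'(x'))$, which proves privacy.

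Let $p(y)=P(M(y)=1)$. To get $p'=p$ on $\mathcal H$, we must show that $p(x)\le T^g(p(y))$ for all $x,y\in\mathcal H$ at distance $g$.

Suppose $g\le\beta$. Theorem 3.4 and SP give $p(x)\le T_{\varepsilon,0}^{5g}(p(y))$. For all $b\in[0,1]$, we have $T^5_{\varepsilon,0}(b)\le e^{5\varepsilon}b$ and $1-T^5_{\varepsilon,0}(b)\ge e^{-5\varepsilon}(1-b)$. So $T^5_{\varepsilon,0}\le T$, and the claim follows.

Suppose $g\ge\beta+1$. Take $N$ as above with $n=\beta$ and $\alpha=5\varepsilon$, and put $F_j=P(N\le j)$. By (6), for $0\le j\le\beta$,

$$F_j\le e^\alpha F_{j-1}+\delta\qquad\text{and}\qquad1-F_{j-1}\le e^\alpha(1-F_j)+\delta.$$

That is, $F_j\le T(F_{j-1})$. Since $F_{-1}=0$ and $F_\beta=1$, we get $T^{\beta+1}(0)=1$. So $T^g(p(y))=1$. □

*Proof of Theorem 4.2.* (a) Choose $g\ge k+2$ with $\varepsilon(\Gamma(g)-cg)\ge\ln2$. This choice does not depend on $\beta$. For $\beta\ge g$, take $x$ and $y=x+w$ from Theorem 3.3(a), and take the mechanism $U_y$. By (2), a $(c\varepsilon,\delta)$-DP simulator satisfies

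$$\tfrac12\le\tfrac12e^{c\varepsilon g-\varepsilon\Gamma(g)}+ge^{c\varepsilon g}\delta\le\tfrac14+ge^{c\varepsilon g}\delta .$$

So $\delta\ge\delta_0:=e^{-c\varepsilon g}/(4g)$.

(b) The empty database is isolated in $G_S$. So reporting whether the database is empty is SP for every $\varepsilon$. The empty database and $(\beta+1)e_i$ both lie in $\mathcal H$, and both are within distance $b=\lfloor\beta/2\rfloor+1$ of $be_i$.

Consider the event that the simulator reports "empty", and its complement. One of them has probability at least $1/2$ at $be_i$, and it has probability zero at one of the two databases. By (2), $1/2\le be^{\alpha(b-1)}\delta$. The claim follows because $2b\le\beta+2$. □

### A.5 Proof of Theorem 4.3

Let $h=h(x)\le m$, and let $y_0\in\mathcal H$ be at distance $h$ from $x$. If $y\in\mathcal H$ and $\|x-y\|\le11m+1$, then $\|y-y_0\|\le\|x-y\|+h\le\beta$. Theorem 3.4 and SP therefore give

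$$e^{6\varepsilon\|x-y\|}M_y\ \ge\ e^{\varepsilon(\|x-y\|-5h)}M_{y_0}.\tag{7}$$

This has three consequences.

1. We have $\nu_x\ge e^{-5\varepsilon h}M_{y_0}$, so $\nu_x$ can be normalized.
2. If $x\in\mathcal H$, then $\nu_x=M_x$. Step 2 never returns $\bot$ on such an input, so the construction simulates $M$.
3. If $\|x-y\|=11m+1$, the right side of (7) is at least $e^{6\varepsilon h}M_{y_0}\ge\nu_x$. Hence $\nu_x\le e^{6\varepsilon\|x-y\|}M_y$ for all $y\in\mathcal H$ within distance $11m+1$ of $x$.

Let $\|x-x'\|=1$ and $h(x')\le m$. By the third consequence, $e^{-6\varepsilon}\nu_x$ lies below every measure in the definition of $\nu_{x'}$. So $\nu_x\le e^{6\varepsilon}\nu_{x'}$, and symmetrically $\nu_{x'}\le e^{6\varepsilon}\nu_x$. The normalized measures are thus within a factor $e^{12\varepsilon}$.

Now let $x,x'$ be any databases at distance one, so that $|h(x)-h(x')|\le1$. Compare the laws of $N-h(x)$ and $N-h(x')$. At most one value $j$ is possible for the first and impossible for the second. By (6), its probability is at most $e^{-\varepsilon\lfloor m/2\rfloor}=e^{-\varepsilon\lfloor(\beta-1)/24\rfloor}$.

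Every other possible value $j$ has probabilities within a factor $e^\varepsilon$ under the two laws. Given such a $j<0$, both runs return $\bot$. Given such a $j\ge0$, both $h(x)$ and $h(x')$ are at most $m$, and the output laws are within a factor $e^{12\varepsilon}$. Summing over $j$ completes the proof. □

### A.6 Proof of Theorem 5.1

*The space.* Put $n=t=a^6$ and $\mu=a^3$. Take a vertex $u$ for each element of $V=\{1,\dots,n\}\times\{\pm1\}$, and attach a path $u,u',u''$ to it. For each $s\in\{\pm1\}^n$, add a vertex $p_s$ adjacent to the $n$ vertices $(j,s_j)$. Use the graph metric with $r=1$.

Let $x_s$ have $t-\mu$ records at every $u'$, $\beta+1$ records at every $u''$, and one record at each $(j,s_j)$. Let

$$y_s=x_s+(\mu+1)e_{p_s}.$$

In $y_s$, each $(j,s_j)$ is near $t+2=\beta+1$ records, and $p_s$ is near $n+\mu+1\ge\beta+1$ records. The records at $u'$ and $u''$ are also normal. So $y_s\in\mathcal H$.

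*The mechanism.* For a database $z$ and $u\in V$, define

$$\eta_u=\min\{\mu,(t-z_{u'})_+\},\qquad c_u=\sum_{p_s\text{ near }u}z_{p_s},\qquad F_u(z)=\begin{cases}\eta_u&z_u>0,\\ \min(\eta_u,c_u)&z_u=0,\end{cases}$$

and

$$\xi(z)=\sum_{u\in V}(z_u-1)_++\sum_sz_{p_s},\qquad f(z)=\frac{(2a^4-\xi(z))_+\,F(z)}{5a^6}\in\mathbb R^V.$$

The mechanism $M$ adds to each coordinate of $f(z)$ an independent centered Gaussian of standard deviation $a^4$.

*Proof of (a).* We always have $\|F\|_2\le\mu\sqrt{2n}=\sqrt2a^6$. Let $v$ be open in $z$. We bound the $\ell_2$ change in the numerator of $f$ when a record is added at $v$.

- If $v=u''$, nothing changes.
- If $v=u'$, only $F_u$ changes, and by at most one. The change is at most $2a^4$.
- If $v=u$ and $z_u=0$, openness gives $z_{u'}+c_u\ge t$, so $c_u\ge\eta_u$. Neither $F$ nor $\xi$ changes.
- If $v=u$ and $z_u>0$, then $F$ is unchanged and $\xi$ grows by one. The change is at most $\sqrt2a^6$.
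- If $v=p_s$ and $\xi(z)\ge2a^4$, the numerator stays zero.
- If $v=p_s$ and $\xi(z)<2a^4$, let $b$ be the number of empty vertices $(j,s_j)$. Openness gives $n\le B_z(p_s)\le n-b+\xi(z)$, so $b<2a^4$. Only these $b$ coordinates of $F$ can change, each by at most one, and $\xi$ grows by one. The change is at most $2a^4\sqrt{2a^4}+\sqrt2a^6=3\sqrt2a^6$.

Each bound is below $5a^6$, so $f$ changes by at most one in $\ell_2$ along every edge of $G_S$. By [9, Theorem 3.22], for $\varepsilon<1$, Gaussian noise of standard deviation greater than $\sqrt{2\ln(1.25/\delta)}/\varepsilon$ makes any two such vectors $(\varepsilon,\delta)$-indistinguishable. This proves (a).

*Proof of (b).* The vector $f(y_s)$ vanishes at each $(j,-s_j)$. At each $(j,s_j)$ it equals

$$\theta=\frac{(2a^4-a^3-1)a^3}{5a^6}\in\Big[\frac a5,\frac{2a}5\Big].$$

Given an output, set $q_j=-1$ if it is a vector whose $(j,-1)$ coordinate exceeds its $(j,1)$ coordinate. Set $q_j=1$ otherwise. Let

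$$Y_s=a^{-3}\sum_js_jq_j,$$

so that $|Y_s|\le a^3$.

Under $M(y_s)$, the signs $s_jq_j$ are independent with mean $2\Phi(\theta/(\sqrt2a^4))-1$, where $\Phi$ is the standard normal distribution function. The argument of $\Phi$ lies in $[0.141a^{-3},\,0.283a^{-3}]$. On $[0,0.04]$ we have $0.79\lambda\le2\Phi(\lambda)-1\le0.8\lambda$. Since $Y_s$ has variance at most one, it follows that

$$0.11\le \mathbb E\,Y_s\le0.23\qquad\text{and}\qquad\mathbb E|Y_s|\le\sqrt{1+0.23^2}<1.03.$$

Put $c=1/200$, and suppose $M'$ is a simulator with $\varepsilon'\le ca^{-3}$ and $\delta'\le ca^{-6}$. We have $\|x_s-y_s\|\le2a^3$. By (2), the probabilities of any event under $M'(x_s)$ and $M(y_s)$ agree up to a factor $e^{2c}$ and an additive $3ca^{-3}$.

Write $\mathbb E'$ for expectation under $M'(x_s)$. Integrating the tails of the positive and negative parts of $Y_s$ over $[0,a^3]$ gives, for every $s$,

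$$\mathbb E'Y_s\ \ge\ \mathbb E\,Y_s-(e^{2c}-1)\,\mathbb E|Y_s|-6c\ >\ 0.06.\tag{8}$$

On the other hand, the laws of $M'$ on databases at distance one are within total variation distance $\varepsilon'+\delta'$. Flipping $s_j$ changes $x_s$ by two records. Pairing each $s$ with its flip therefore shows that the average of $\mathbb E'[s_jq_j]$ over $s$ is at most $2(\varepsilon'+\delta')$. So the average of $\mathbb E'Y_s$ is at most $2a^3(\varepsilon'+\delta')\le4c=0.02$. This contradicts (8). □
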